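# Randomized acceleration of composite fixed point problems and the sharp complexity of cycles of proximal mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for systems of equilibrium problems iterate a mapping $T$ built from finitely many nonexpansive mappings of a real Hilbert space by composition and convex combination. If $T$ has a fixed point, Halpern's method reaches relative residual $\varepsilon$ with $O(\varepsilon^{-1})$ evaluations of each constituent. We give a randomized algorithm that reaches it in mean square with $O(\varepsilon^{-1/2})$ expected evaluations of each constituent that is a proximal mapping, or a monotone resolvent whose parameter can be chosen freely. The constant is absolute, and $T$ need not have a potential.

For compositions of $m\ge2$ projections or proximal mappings in infinite dimensions, with $\varepsilon$ below an absolute constant, the optimal total number of evaluations has order $m\varepsilon^{-1/2}$ for randomized algorithms and $m\min\{\varepsilon^{-1},(m/\varepsilon)^{1/2}\}$ for deterministic ones. We also determine the randomized order, as $\varepsilon\to0$, for every fixed pattern of compositions and convex combinations of proximal mappings. A viscosity version converges strongly. The upper bounds apply to general systems of generalized equilibria whose forward operators are gradients of convex functions.

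**MSC:** 47H09; 47J25; 49J40; 65K15; 68Q25

**Keywords:** proximal mapping; cyclic projections; general system of generalized equilibria; $W$-mapping; acceleration; oracle complexity

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $F(T)$ is the set of fixed points of a mapping $T$, and $P_C$ is the projection onto a nonempty closed convex set $C$. The resolvent of a maximal monotone operator $A$ is $J_A=(I+A)^{-1}$. It is a *proximal mapping* if $A$ is the subdifferential of a proper, lower semicontinuous convex function.

For a bifunction $\Theta$ on $C\times C$, a convex function $\varphi$ on $C$ and $r>0$, let $T_r^{(\Theta,\varphi)}x$ be the point $y\in C$ such that
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle y-x,z-y\rangle\ge0,\quad\forall z\in C.$$
Whenever bifunctions occur, we assume the standing conditions (A1)–(A4) and (B1) or (B2) of [1]. Then this mapping is well defined, and its fixed points are the solutions of the mixed equilibrium problem for $(\Theta,\varphi)$ [1, Proposition 1.2]. It equals $J_{rA}$, where $Ay$, for $y\in C$, consists of all $a$ with $\Theta(y,z)+\varphi(z)-\varphi(y)\ge\langle a,z-y\rangle$ for every $z\in C$. We omit $\varphi$ when it is zero.

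The general system of generalized equilibria of Ceng and Yao [2] asks for $(x^*,y^*)\in C\times C$ with
$$\begin{cases}\Theta_1(x^*,x)+\langle B_1y^*+\mu_1^{-1}(x^*-y^*),x-x^*\rangle\ge0,&\forall x\in C,\\ \Theta_2(y^*,y)+\langle B_2x^*+\mu_2^{-1}(y^*-x^*),y-y^*\rangle\ge0,&\forall y\in C.\end{cases}\tag{1.1}$$
It is the fixed point problem for
$$G=T_{\mu_1}^{\Theta_1}(I-\mu_1B_1)T_{\mu_2}^{\Theta_2}(I-\mu_2B_2).\tag{1.2}$$
The classical problem of this form is to find a *cycle* of $m$ convex sets, which need not intersect [3, 4]. A cycle is given by a fixed point of
$$P_{C_m}\cdots P_{C_2}P_{C_1}.\tag{1.3}$$

In 2014, building on the methods of Halpern [5], Moudafi [6] and Yamada [7], Hu, Ceng and Song [1] combined (1.1) with $N$ mixed equilibrium problems and a sequence of nonexpansive mappings $S_1,S_2,\dots$. With constant weights and resolvent parameters, and without its inner relaxation, their scheme is
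$$x_{n+1}=P_C\Big[\alpha_n\gamma f(x_n)+(I-\alpha_n\mu B_3)W_nG\sum_{k=1}^N\beta_kT_{r_k}^{(F_k,\varphi)}x_n\Big].\tag{1.4}$$
Here $W_n=U_{n,1}$, where $U_{n,n+1}=I$ and $U_{n,k}=\lambda_kS_kU_{n,k+1}+(1-\lambda_k)I$. Their theorem concerns strong convergence and gives no rate.

For a nonexpansive $T$, Halpern-type iterations achieve $\|x_n-Tx_n\|=O(1/n)$ [8, 9], and this order is optimal in general [10]. For a composition of two proximal mappings, the fixed points minimize a convex function, and methods of Nesterov's type [11] achieve the residual $O(1/n^2)$ [12]. Acceleration is also well developed for sums of convex functions [13–15] and of monotone operators [16, 17].

Longer compositions are different. Baillon, Combettes and Cominetti [18] showed that for $m\ge3$ there is no function, independent of the sets, whose minimizers over $C_1\times\dots\times C_m$ are always the cycles. To our knowledge, Halpern's rate has remained the best residual bound for (1.3) that is uniform in $m$. This leads to three questions.

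**Question 1** Can mappings such as (1.2), (1.3) and the one in (1.4) be solved at the rate $1/n^2$, with a constant independent of the number of factors?

**Question 2** How many evaluations are necessary? How does the answer depend on the convex weights and on randomization?

**Question 3** Is the faster rate compatible with strong convergence to a selected solution?

We work in the following setting. Let $T_1,\dots,T_m:H\to H$ be nonexpansive. For $1\le i\le m+1$, let $q_{i0},\dots,q_{i,i-1}$ be nonnegative numbers with sum one. The *network* $T$ with *constituents* $T_i$ is defined by
$$x_0=z,\qquad v_i=\sum_{j<i}q_{ij}x_j,\qquad x_i=T_iv_i\quad(i\le m),\qquad Tz=v_{m+1}.\tag{1.5}$$
Every finite expression formed by compositions and convex combinations has this form.

Let $\Pi$ be the random path that starts at $m+1$ and jumps from $i$ to $j$ with probability $q_{ij}$ until it reaches $0$. The *weight* of $T_i$ is $w_i=\Pr(i\in\Pi)$. We discard constituents of weight zero. In (1.2) and (1.3) all weights are $1$. In (1.4) the $k$th resolvent has weight $\beta_k$, and $S_k$ has weight $\lambda_1\cdots\lambda_k$.

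Fix $L\in[1,2)$. Each constituent is declared to be of one of three types.

- **(G)** $T_i=I-\nabla\phi_i$, where $\phi_i:H\to\mathbb R$ is convex and $\nabla\phi_i$ is $L$-Lipschitz. Only $T_i$ itself is evaluated. Every proximal mapping has this form with $L=1$.
- **(R)** $T_i=J_{A_i}$ with $A_i$ maximal monotone. One evaluation means one value of $J_{tA_i}$, for a parameter $t\ge1$ of our choice.
- **(N)** $T_i$ is an arbitrary nonexpansive mapping.

Our algorithm stores one displacement for each constituent of type (G) or (R) and refreshes it only with a small probability. If $F(T)\ne\emptyset$, it reaches the residual $\varepsilon\,d(x,F(T))$ in mean square from a starting point $x$, with $O(\varepsilon^{-1/2})$ expected evaluations of each such constituent (Theorem 3.1). The constant depends only on $L$, whatever the rest of the network is.

Theorems 3.2 and 3.3 answer Question 2 when $\dim H=\infty$. The optimal total numbers of evaluations are as follows, up to absolute constants.

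| Mapping | Algorithms | Optimal order | Range |
|---|---|---|---|
| Composition of $m\ge2$ projections or proximal mappings | randomized | $m/\sqrt\varepsilon$ | $\varepsilon\le1/18000$ |
| The same | deterministic | $m\min\{1/\varepsilon,\sqrt{m/\varepsilon}\}$ | $\varepsilon\le1/18000$ |
| Any fixed network of proximal mappings | randomized | $\sum_i\sqrt{w_i/\varepsilon}$ | $\varepsilon\to0$ |

Thus, for $m\ge1/\varepsilon$, no deterministic method improves the order of Halpern's bound, while randomization reduces the evaluations per mapping to their square root. Theorem 3.4 answers Question 3 for finite networks.

**Remark 1.1** Several ingredients come from earlier work.

- The update for type (G) is that of Lan and Zhou [13], and the update for type (R) is that of ProxSkip [15]. Both were designed for minimizing sums. We show that each satisfies a local inequality which survives composition and convex combination. Square-root sampling appears in [19].
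- Lemma 2.5 is related to recursive regularization [20, 21] and has the shape of a multigrid W-cycle.
- The deterministic upper bound adds Nesterov averaging to Peaceman–Rachford splitting [22], in the product-space formulation of cycles [4, 23].
- The lower bounds use the direct sums of [13], and the random frames and adaptive assignment of [14]. Transporting a vector by many close projections is a classical device; see [24].

## 2 Preliminaries

For a random vector $X$ we write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. We put $\chi=2/L-1\in(0,1]$.

**Lemma 2.1** (see [25, 26]) *If $\phi:H\to\mathbb R$ is convex and $\nabla\phi$ is $L$-Lipschitz, then*
$$\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\tfrac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|^2,\quad\forall x,y\in H.$$
*The proximal mappings are exactly the mappings $I-\nabla\phi$ with $\phi$ convex and $\nabla\phi$ nonexpansive. In particular, they form a convex set.*

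For a nonexpansive $T:H\to H$, $s\in[0,1]$ and $b\in H$, put
$$M_{s,b}\,x=(1+s)x-Tx-b.$$
This operator is monotone and $3$-Lipschitz, and it is $s$-strongly monotone if $s>0$.

**Lemma 2.2** *Let $M=M_{s,b}$ and $x\in H$.*

(a) *If $s>0$, then $M$ has a unique zero $z^*$, and*
$$\|x-z^*\|\le\frac{\|Mx\|}{s},\qquad\|x-z^*\|^2-\|Tx-Tz^*\|^2\le\frac{2\|Mx\|^2}{s}.$$

(b) *If $\sigma>0$ and $Mp+\sigma(p-x)=0$, then $\|x-p\|\le d(x,M^{-1}0)$.*

(c) (Browder [27]) *If $F(T)\ne\emptyset$, the solution $p$ of $p-Tp+\sigma(p-x)=0$ converges strongly to $P_{F(T)}x$ as $\sigma\downarrow0$.*

*Proof* In (a), $z^*$ is the fixed point of the contraction $(T+b)/(1+s)$. Strong monotonicity gives the first bound. The left side of the second is at most
$$2\langle(I-T)x-(I-T)z^*,x-z^*\rangle\le2\langle Mx,x-z^*\rangle.$$
In (b), monotonicity gives $\langle x-p,p-z\rangle\ge0$ for every zero $z$ of $M$, so $\|x-p\|\le\|x-z\|$. □

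**Lemma 2.3** *In (1.5), replace $x_i=T_iv_i$ by $x_i=v_i-g_i$, with arbitrary $g_i\in H$. For $j<i$, let $\Gamma_{ij}$ be the probability that the path started at $i$ visits $j$. Then*
$$v_i=z-\sum_{1\le j<i}\Gamma_{ij}g_j,\qquad v_{m+1}=z-\sum_{j=1}^m w_jg_j,\tag{2.1}$$
$$\|v_{m+1}\|^2=\|z\|^2+\sum_{i=1}^mw_i\big(\|x_i\|^2-\|v_i\|^2\big)-\mathcal V(g).\tag{2.2}$$
*Here $\mathcal V(g)=\sum_{i,j=1}^mc_{ij}\langle g_i,g_j\rangle$ is a nonnegative quadratic form with $c_{ii}=w_i(1-w_i)$ and $|c_{ij}|\le w_i$.*

*Proof* Formula (2.1) follows by induction from $\Gamma_{ij}=q_{ij}+\sum_{j<l<i}q_{il}\Gamma_{lj}$. Since $\Pr(i,j\in\Pi)=w_i\Gamma_{ij}$ for $j<i$,
$$\sum_iw_i\big(\|x_i\|^2-\|v_i\|^2\big)=-2\Big\langle z,\sum_iw_ig_i\Big\rangle+\sum_{i,j}\Pr(i,j\in\Pi)\langle g_i,g_j\rangle.$$
Hence (2.2) holds with $c_{ij}=\Pr(i,j\in\Pi)-w_iw_j$. This is the covariance matrix of the indicators of the events $\{i\in\Pi\}$, and both terms of $c_{ij}$ lie in $[0,w_i]$. □

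We next give a constituent $S$ of type (G) or (R) a *memory*. For a parameter $\tau>0$ and an input $v$, define a *trial memory*, marked by hats, as follows.

- If $S=I-\nabla\phi$, the memory is a pair $(y,a)$ with $a=\nabla\phi(y)$, and
$$\hat y=\frac{v+L\tau y}{1+L\tau},\qquad\hat a=\nabla\phi(\hat y).\tag{2.3}$$
- If $S=J_A$, the memory is a vector $a$, and
$$\hat a=\frac{v+\tau a-J_{(1+\tau)A}(v+\tau a)}{1+\tau}.\tag{2.4}$$

Computing the trial memory takes one evaluation. In both cases $\hat a$ is a $(1/\tau)$-Lipschitz function of $v$. We call the memory *exact at $v$* if $a=v-Sv$ and, for type (G), $y=v$. In that case the trial memory for the input $v$ equals the memory.

Fix a reference input $v^*$ and put $a^*=v^*-Sv^*$. The *energy* of the memory is
$$E=\begin{cases}2L\big[\phi(y)-\phi(v^*)-\langle a^*,y-v^*\rangle\big]&\text{for type (G)},\\ \|a-a^*\|^2&\text{for type (R)}.\end{cases}$$
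By Lemma 2.1, $E\ge\|a-a^*\|^2$ in both cases. Let $\hat E$ be the energy of the trial memory.

**Lemma 2.4** *With $\delta=\hat a-a$,*
$$\|(v-v^*)-(\hat a-a^*)\|^2+(\tau+\chi)\hat E+\tau\|\delta\|^2\le\|v-v^*\|^2+\tau E.\tag{2.5}$$
*In particular, if the memory is exact at $v$, then $\chi E\le\|v-v^*\|^2-\|Sv-Sv^*\|^2$.*

*Proof* Put $e=\hat a-a^*$. We must show that
$$2\langle e,v-v^*\rangle\ge\|e\|^2+\chi\hat E+\tau\big(\hat E-E+\|\delta\|^2\big).\tag{2.6}$$
For type (G), we have $v-v^*=(\hat y-v^*)+L\tau(\hat y-y)$, and Lemma 2.1 gives
$$2L\langle e,\hat y-v^*\rangle\ge\hat E+\|e\|^2,\qquad2L\langle e,\hat y-y\rangle\ge\hat E-E+\|\delta\|^2.$$
Since $\hat E/L=\chi\hat E+(1-1/L)\hat E\ge\chi\hat E+(1-1/L)\|e\|^2$, (2.6) follows.

For type (R), we have $\hat a\in A(v-\hat a-\tau\delta)$ and $a^*\in A(v^*-a^*)$. Monotonicity gives $\langle e,v-v^*\rangle\ge\|e\|^2+\tau\langle e,\delta\rangle$. Now use $2\langle e,\delta\rangle=\hat E-E+\|\delta\|^2$ and $\chi\le1$. □

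The last lemma converts a procedure that turns small residuals into small distances into one that does the reverse. Put $\eta=48^{-2}$. A *reduction procedure* $\mathsf D$ takes $M=M_{s,b}$ with $0<s\le1$ and a point $x$, and returns a possibly random point with
$$\|\mathsf D(M,x)-z^*\|_2\le\eta\|Mx\|/s,\qquad\text{where }Mz^*=0.\tag{2.7}$$
Define $\mathsf R_0(M,x)=x$. For $j\ge1$, put $\sigma=16^{-j}$ and $M'=M+\sigma(I-x)$, and define
$$x'=\mathsf R_{j-1}(M',x),\qquad x''=\mathsf D(M',x'),\qquad\mathsf R_j(M,x)=\mathsf R_{j-1}(M',x'').$$
Every call uses fresh randomness.

**Lemma 2.5** *Let $M=M_{s,b}$ have a zero, where $0\le s\le1-\sum_{l=1}^j16^{-l}$. Then $\hat x=\mathsf R_j(M,x)$ satisfies*
$$\|M\hat x\|_2\le3\cdot16^{-j}d(x,M^{-1}0),\qquad\|\hat x-x\|_2\le2d(x,M^{-1}0).$$
*Suppose that $\mathsf D$ evaluates a given constituent at most $h(s)$ times in expectation, where $h$ is nonincreasing and $h(16s)\le16^{-1/3}h(s)$. Then $\mathsf R_j$ evaluates it at most $5h(16^{-j})$ times in expectation.*

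*Proof* The case $j=0$ is the Lipschitz bound. Let $j\ge1$. The operator $M'$ has parameter $s+\sigma$, which is admissible for $j-1$. Let $p$ be its zero and put $\rho=\|x-p\|$. By Lemma 2.2(b), $\rho\le d(x,M^{-1}0)$.

Apply the induction hypothesis and (2.7), each conditionally on the preceding calls. This gives
$$\|M'x'\|_2\le48\sigma\rho,\qquad\|x''-p\|_2\le48\eta\rho,\qquad\|M'\hat x\|_2\le48^2\eta\sigma\rho=\sigma\rho.$$
Therefore $\|\hat x-p\|_2\le\rho$ and $\|\hat x-x\|_2\le2\rho$. It follows that
$$\|M\hat x\|_2\le\|M'\hat x\|_2+\sigma\|\hat x-x\|_2\le3\sigma\rho.$$
The expected number of evaluations is at most
$$\sum_{l=1}^j2^{j-l}h(16^{-l})\le h(16^{-j})\sum_{k\ge0}\big(2\cdot16^{-1/3}\big)^k\le5h(16^{-j}).\qquad\square$$

## 3 Main results

We first give the accelerated algorithm. We then prove the lower bounds and add the viscosity selection.

**Theorem 3.1** *Let $T$ be a network (1.5) with $F(T)\ne\emptyset$. Let $x\in H$, $R=d(x,F(T))$ and $0<\varepsilon\le1$. There is a randomized algorithm, which does not use $R$, whose output satisfies*
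$$\|\hat x-T\hat x\|_2\le\varepsilon R,\qquad\|\hat x-x\|_2\le2R.$$
*With a constant $K$ depending only on $L$, the expected number of evaluations of $T_i$ is at most:*

(a) *$K\varepsilon^{-1/2}$, if $T_i$ is of type (G) or (R);*

(b) *$K\varepsilon^{-1}$, if $T_i$ is of type (N);*

(c) *$K\big[(w_i/\varepsilon)^{1/2}+(m/\varepsilon)^{1/3}\big]$, if no constituent is of type (N).*

*If all constituents are declared to be of type (N), the algorithm is deterministic.*

*Proof* We construct a reduction procedure and then apply Lemma 2.5. Fix $M=M_{s,b}$ with $0<s\le1$, and a starting point $x$. Let $\mathcal L$ be the set of indices of type (G) or (R).

*Step 1. The procedure.* Put $\omega=(m^2s)^{1/3}$. If no constituent is of type (N) and $4\omega\le1$, put $\omega_i=w_i+4\omega$ for all $i$. We call this the *weighted case*. Otherwise put $\omega_i=1$ for all $i$. Set
$$p_i=\sqrt{\omega_is},\qquad\tau_i=\sqrt{\omega_i/s}.$$
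In the weighted case $s\le1/64$ and $s\le\omega_i\le2$. So in both cases $p_i\le1\le\tau_i$.

Evaluate (1.5) once at $z=x$, and make each memory exact at its input $v_i$. Then perform
$$n=\Big\lceil\frac2{\chi s}\log\frac6{\chi\eta^2}\Big\rceil$$
*sweeps*. A sweep starts with $x_0=z$ and computes, for $i=1,\dots,m$,
$$v_i=\sum_{j<i}q_{ij}x_j,\qquad x_i=v_i-g_i,\qquad g_i=\begin{cases}a_i+\dfrac{\xi_i}{p_i}(\hat a_i-a_i),&i\in\mathcal L,\\[4pt] v_i-T_iv_i,&i\notin\mathcal L.\end{cases}\tag{3.1}$$
It ends by replacing $z$ with $z^+=(v_{m+1}+b)/(1+s)$.

In (3.1), the $\xi_i\in\{0,1\}$ are fresh independent coins with mean $p_i$, and $\hat a_i$ is given by (2.3) or (2.4) with input $v_i$ and parameter $\tau_i$. If $\xi_i=1$, the trial memory is computed and replaces the memory. If $\xi_i=0$, the memory is kept and no evaluation is made; then $\hat a_i$ occurs only in the analysis. The output $\mathsf D(M,x)$ is the final $z$.

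*Step 2. An inequality for one sweep.* Let $z^*$ be the zero of $M$. Let $v_i^*,x_i^*$ be the values in (1.5) at $z^*$, and put $a_i^*=v_i^*-x_i^*$. Energies are taken relative to $v_i^*$. A bar denotes the difference from the reference value, and in particular $\bar g_i=g_i-a_i^*$.

Condition on the state at the start of a sweep. Let $i\in\mathcal L$ and $\delta_i=\hat a_i-a_i$. The vectors $v_i$, $\hat a_i$ and $\delta_i$ are determined by the coins preceding $\xi_i$. Given those coins, $g_i$ has mean $\hat a_i$ and variance $(p_i^{-1}-1)\|\delta_i\|^2$, and the new energy $E_i^+$ has mean $p_i\hat E_i+(1-p_i)E_i$. Put
$$\Lambda_i=(\tau_i+\chi)/p_i\le2/s.$$
Then (2.5) gives
$$\mathbb E\big[\|\bar x_i\|^2-\|\bar v_i\|^2+\Lambda_iE_i^+\big]\le(\Lambda_i-\chi)E_i+(p_i^{-1}-1-\tau_i)\,\mathbb E\|\delta_i\|^2.$$
For $i\notin\mathcal L$ we have $\|\bar x_i\|\le\|\bar v_i\|$. Apply (2.2) to the barred quantities, noting that $\bar v_{m+1}=(1+s)\bar z^+$. We obtain
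$$\mathbb E\Big[(1+s)^2\|\bar z^+\|^2+\sum_{\mathcal L}w_i\Lambda_iE_i^+\Big]\le\|\bar z\|^2+\sum_{\mathcal L}w_i(\Lambda_i-\chi)E_i+\mathcal E,\tag{3.2}$$
where
$$\mathcal E=\sum_{\mathcal L}w_i(p_i^{-1}-1-\tau_i)\,\mathbb E\|\delta_i\|^2-\mathbb E\,\mathcal V(\bar g).$$

*Step 3. We show that $\mathcal E\le0$.* Outside the weighted case, $\tau_i=p_i^{-1}$, and the claim follows from $\mathcal V\ge0$. In the weighted case,
$$\sum_j\tau_j^{-1}\le m\sqrt{s/\omega}=\omega\le1.$$
Write $\bar g_i=e_i+\nu_i$, where $e_i=\hat a_i-a_i^*$ and $\nu_i=(\xi_i/p_i-1)\delta_i$. The $\nu_i$ are martingale differences, and $\mathbb E\langle\nu_i,e_j\rangle=0$ for $j\le i$.

To treat $j>i$, fix the coins preceding $\xi_i$. Compare the sweeps with $\xi_i=1$ and $\xi_i=0$, using the same later coins, and denote differences by $\Delta$. Then $\Delta g_i=\delta_i/p_i$. For $j>i$ we have $\Delta g_j=(\xi_j/p_j)\Delta\hat a_j$. By (2.1) and the Lipschitz property of $\hat a_j$,
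$$\mathbb E\|\Delta g_j\|=\mathbb E\|\Delta\hat a_j\|\le\tau_j^{-1}\sum_{i\le l<j}\mathbb E\|\Delta g_l\|.$$
Induction on $j$ yields
$$\sum_{j>i}\mathbb E\|\Delta\hat a_j\|\le\Big(\prod_{j>i}(1+\tau_j^{-1})-1\Big)\frac{\|\delta_i\|}{p_i}\le\frac{2\omega\|\delta_i\|}{p_i}.$$
Under the same conditioning, $\mathbb E\langle\nu_i,e_j\rangle=(1-p_i)\langle\delta_i,\mathbb E\Delta\hat a_j\rangle$. Averaging over the earlier coins gives
$$\sum_j|\mathbb E\langle\nu_i,e_j\rangle|\le2\omega(p_i^{-1}-1)\,\mathbb E\|\delta_i\|^2.$$

Now expand $\mathcal V(e+\nu)$ and use $\mathcal V(e)\ge0$, $c_{ii}=w_i(1-w_i)$ and $|c_{ij}|\le w_i$. This gives
$$\mathbb E\,\mathcal V(\bar g)\ge\sum_iw_i(1-w_i-4\omega)(p_i^{-1}-1)\,\mathbb E\|\delta_i\|^2.$$
Since $\tau_i=\omega_i/p_i$, we conclude that
$$\mathcal E\le\sum_iw_i\big[\omega_i(p_i^{-1}-1)-\tau_i\big]\mathbb E\|\delta_i\|^2\le0.$$

*Step 4. We verify (2.7).* Put
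$$\Psi=(1+s)\|\bar z\|^2+\sum_{\mathcal L}w_i\Lambda_iE_i.$$
Since $(1+s)^{-1}\le1-s/2$ and $\Lambda_i\le2/s$, (3.2) implies $\mathbb E\Psi^+\le(1-\chi s/2)\Psi$.

Initially the memories are exact. With $r=\|Mx\|$, Lemmas 2.4, 2.3 and 2.2(a) give
$$\chi\sum_{\mathcal L}w_iE_i\le\sum_{i=1}^mw_i\big(\|\bar v_i\|^2-\|\bar x_i\|^2\big)\le\|x-z^*\|^2-\|Tx-Tz^*\|^2\le2r^2/s.$$
So the initial value of $\Psi$ is at most $6r^2/(\chi s^2)$. By the choice of $n$, its final expectation is at most $\eta^2r^2/s^2$. This proves (2.7).

*Step 5. Counting evaluations.* A constituent of type (N) is evaluated $n+1=O(1/s)$ times. For $i\in\mathcal L$, the expected number is $1+np_i=O(\sqrt{\omega_i/s})$, which is $O(s^{-1/2})$. If no constituent is of type (N), then $\omega_i\le w_i+4\omega$ in both cases of Step 1. Hence
$$\sqrt{\omega_i/s}\le(w_i/s)^{1/2}+2(m/s)^{1/3}.$$
All three bounds satisfy the condition on $h$ in Lemma 2.5. Take $\hat x=\mathsf R_j(I-T,x)$ with the least $j$ such that $3\cdot16^{-j}\le\varepsilon$. Then $16^{-j}\ge\varepsilon/48$, and the theorem follows. □

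We now define complexity. An algorithm knows $\varepsilon$ and the coefficients $q_{ij}$, and is promised that $d(0,F(T))\le1$. It makes adaptive calls $(i,v)\mapsto T_iv$ at arbitrary points and must output $\hat x$ with $\|\hat x-T\hat x\|\le\varepsilon$. Let $N_{\rm det}$ be the least worst-case number of calls of a deterministic algorithm. Let $N_{\rm ran}$ be the infimum of the worst-case expected number of calls over measurable randomized algorithms that succeed with probability at least $3/4$ on each instance.

Put $\varepsilon_0=1/18000$. In the next two theorems, $c$ and $K$ are positive absolute constants.

**Theorem 3.2** *Let $\dim H=\infty$ and $0<\varepsilon\le\varepsilon_0$.*

(a) *For every choice of coefficients $q_{ij}$, with proximal mappings as constituents,*
$$c\sum_{i:\,w_i\ge\varepsilon/\varepsilon_0}\sqrt{w_i/\varepsilon}\ \le\ N_{\rm ran}\ \le\ K\Big(\sum_i\sqrt{w_i/\varepsilon}+m^{4/3}\varepsilon^{-1/3}\Big).$$
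*In particular, $N_{\rm ran}$ has order $\sum_i\sqrt{w_i/\varepsilon}$ for all $\varepsilon$ below a threshold depending on the coefficients.*

(b) *For compositions of $m\ge2$ projections, and also for compositions of $m\ge2$ proximal mappings,*
$$cm\varepsilon^{-1/2}\le N_{\rm ran}\le Km\varepsilon^{-1/2}.$$

*Proof* The upper bounds follow from Theorem 3.1, with $L=1$ and accuracy $\varepsilon/2$, and Markov's inequality. We prove the lower bounds.

*Step 1. One block.* Let $u_1,\dots,u_n$ be orthonormal vectors in a $d$-dimensional space. Write $x^{(j)}=\langle x,u_j\rangle$ and $x^{(0)}=1$. Consider the constraints
$$x^{(j-1)}-x^{(j)}\le\frac1{2n},\qquad j=1,\dots,n.\tag{3.3}$$
Let $C_1$ and $C_2$ be the subsets of the ball $\|x\|\le\sqrt n$ defined by the odd and the even constraints, respectively. Both contain $x^*=\sum_ju_j$. Let $S$ be either $\frac12(P_{C_1}+P_{C_2})$ or $P_{C_2}P_{C_1}$. We claim that
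$$(Sx)^{(n)}\le\tfrac14\quad\Longrightarrow\quad\|x-Sx\|\ge\frac{\|x^*\|}{384n^2}.\tag{3.4}$$

Put $z=Sx$ and $d_l=d(z,C_l)$. The violations of (3.3) at $z$ have sum at least $1/4$. Constraints of equal parity involve disjoint coordinates, so $d_1^2+d_2^2\ge1/(32n)$. For either choice of $S$, firm nonexpansiveness of the projections gives
$$\|z-x^*\|^2-\|Sz-x^*\|^2\ge\tfrac13(d_1^2+d_2^2).$$
For the composition, this uses $d_2\le d_1+d(P_{C_1}z,C_2)$. Since $z$ lies in the ball, the left side is at most $4\sqrt n\|z-Sz\|\le4\sqrt n\|x-Sx\|$. This proves (3.4).

*Step 2. The instance.* For (a), take mutually orthogonal blocks, one for each $i$ with $w_i\ge\varepsilon/\varepsilon_0$; we may assume there is such an $i$. Give block $i$ the length
$$n_i=\big\lfloor\sqrt{w_i/(500\varepsilon)}\big\rfloor\ge6.$$
Let $T_i$ act as $S_i=\frac12(P_{C_1}+P_{C_2})$ on its block and as the identity on the orthogonal complement.

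For (b), take $\lfloor m/2\rfloor$ blocks, with the same formula for $n_i$ and $w_i=1$. Let $T_{2i-1}$ and $T_{2i}$ act on block $i$ as $P_{C_1}$ and $P_{C_2}$, and as the identity on its complement. These are projections in $H$. Here $S_i=P_{C_2}P_{C_1}$.

All remaining constituents are the identity. In both cases (2.1) gives
$$z-Tz=\sum_iw_i(z_i-S_iz_i),\tag{3.5}$$
where $z_i$ is the component of $z$ in block $i$. Put $\Sigma=\sum_in_i$, and dilate the sets of block $i$ so that $\|x_i^*\|^2=n_i/\Sigma$. Then $\sum_ix_i^*$ is a fixed point of norm one. Choose the frames $(u_j)$ of the blocks independently and uniformly at random.

*Step 3. The frames remain hidden.* Consider an algorithm that makes at most $\Sigma/8$ calls. A call to a block may as well return both projections of the query's component in that block. After the algorithm stops, append two calls per block to compute $S_i\hat x_i$.

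Define a simulated run in which the $k$th call to a block is answered using only the constraints with $j\le k$. Work in the undilated coordinates of one block. Everything preceding its $k$th call depends on its frame only through $u_1,\dots,u_{k-1}$.

Let $y$ be the simulated projection onto $C_l$ at that call, with $y=0$ if the call does not occur. Let $j>k$ be an omitted constraint of $C_l$. The retained constraints of $C_l$ have index at most $j-2$, so $y$ depends on the frame only through $u_1,\dots,u_{j-2}$. Given these vectors, each later frame vector is uniform on the unit sphere of their orthogonal complement. Since $\|y\|\le\sqrt n$, both $\mathbb E\langle y,u_{j-1}\rangle^2$ and $\mathbb E\langle y,u_j\rangle^2$ are at most $n/(d-n)$. The same bound holds for $\mathbb E\langle y,u_n\rangle^2$ whenever $k<n$.

The number of these inner products is bounded independently of $d$. For large $d$, with probability greater than $1/2$, each of them has modulus at most $1/(4n)$, where $n$ is the length of its block. On this event every simulated answer satisfies the omitted constraints and is therefore the true projection. So the simulated and true runs coincide. Moreover, (3.4) applies to $\hat x_i$ in every block that the algorithm called at most $n_i-3$ times.

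*Step 4. Conclusion.* The blocks called more than $n_i/2$ times have total length at most $\Sigma/4$. Also $n_i/2\le n_i-3$. On the event of Step 3, (3.4) and (3.5) therefore give
$$\|\hat x-T\hat x\|\ge\sqrt{\tfrac34}\cdot\tfrac{500}{384}\,\varepsilon>\varepsilon.$$
Suppose that an admissible algorithm had expected cost at most $\Sigma/32$ on every instance. Truncated to at most $\Sigma/8$ calls, it would still succeed with probability at least $1/2$ on every instance, a contradiction. Hence $N_{\rm ran}\ge\Sigma/32$. □

**Theorem 3.3** *Let $\dim H=\infty$, $m\ge2$ and $0<\varepsilon\le\varepsilon_0$. For compositions of $m$ proximal mappings,*
$$c\,m\min\Big\{\frac1\varepsilon,\sqrt{\frac m\varepsilon}\Big\}\le N_{\rm det}\le K\,m\min\Big\{\frac1\varepsilon,\sqrt{\frac m\varepsilon}\Big\}.$$
*The lower bound already holds for projections onto closed affine subspaces.*

*Proof* The bound $Km/\varepsilon$ is Theorem 3.1(b). For the other upper bound, by Lemma 2.5, it suffices to give a deterministic reduction procedure with $O(\sqrt{m/s})$ evaluations of each $T_i=J_{\partial f_i}$.

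If $s\ge1/m$, iterate the contraction $(T+b)/(1+s)$. This takes $O(1/s)$ steps, and $1/s\le\sqrt{m/s}$. So assume $s<1/m$, and put $t=\sqrt{m/s}\ge m$.

*Step 1. The deterministic procedure.* Define an affine map $Q$ on $H^m$ by
$$(QY)_i=Y_i-Y_{i-1},\qquad Y_0:=(Y_m+b)/(1+s),$$
and let $Q_0$ be its linear part. Since $s\le1/2$,
$$2\langle Q_0Y,Y\rangle=\|Q_0Y\|^2+\big(1-(1+s)^{-2}\big)\|Y_m\|^2\ge\|Q_0Y\|^2+s\|Y_m\|^2.\tag{3.6}$$
Also $\|Y_i-Y_m\|\le\sqrt m\|Q_0Y\|$ for $1\le i\le m$, so
$$\|Y\|^2\le2m\|Y_m\|^2+2t^2\|Q_0Y\|^2,\qquad m\|Y_m\|^2\le2\|Y\|^2+2t^2\|Q_0Y\|^2.\tag{3.7}$$

Start from $y_0=x$, $y_i=T_iy_{i-1}$ and $V_i=y_i+t(y_{i-1}-y_i)$. Iterate in $H^m$:
$$\begin{cases}v=(1-t^{-1})y+t^{-1}V,\qquad y_i^+=T_iv_i,\qquad a=v-y^+,\\ U=V-2ta,\qquad Y=(I+tQ)^{-1}U,\qquad V^+=2Y-U.\end{cases}$$
The inverse exists by (3.6) and requires no evaluation. The output is the last $Y_0$.

Let $y_0^*=z^*$, $y_i^*=T_iy_{i-1}^*$ and $a_i^*=y_{i-1}^*-y_i^*\in\partial f_i(y_i^*)$. Since $Qy^*=-a^*$, the iteration is stationary at
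$$y=Y=y^*,\qquad a=a^*,\qquad V=y^*+ta^*,\qquad U=y^*-ta^*.$$
Bars denote differences from these values. Put
$$D(y)=\sum_i\big[f_i(y_i)-f_i(y_i^*)-\langle a_i^*,\bar y_i\rangle\big]\ge0,\qquad\Psi=\|\bar V\|^2+4t(t-1)D(y).$$
We have $\bar a\in\partial D(y^+)$ and $\bar V-t\bar a=\bar y^++(t-1)(y^+-y)$. Hence
$$\|\bar U\|^2=\|\bar V\|^2-4t\langle\bar a,\bar V-t\bar a\rangle\le\Psi-4t^2D(y^+).\tag{3.8}$$
Next, $\bar U=\bar Y+tQ_0\bar Y$ and $\bar V^+=\bar Y-tQ_0\bar Y$. By (3.6), (3.7) and $m=st^2$,
$$\|\bar V^+\|^2\le\|\bar Y\|^2+t^2\|Q_0\bar Y\|^2\le6t^2\langle Q_0\bar Y,\bar Y\rangle=\tfrac{3t}2\big(\|\bar U\|^2-\|\bar V^+\|^2\big).$$
Together with (3.8), this gives $(1+\frac2{3t})\Psi^+\le\Psi$. The second inequality of (3.7) gives
$$m\|Y_0-z^*\|^2\le2\|\bar U\|^2\le2\Psi.$$

At the start, put $a_i=y_{i-1}-y_i$ and $r=\|Mx\|$. Telescoping and Lemma 2.2(a) give
$$\|\bar a\|^2+2D(y)\le\|\bar a\|^2+2\langle\bar a,\bar y\rangle=\|x-z^*\|^2-\|Tx-Tz^*\|^2\le2r^2/s.$$
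Also $\|\bar y\|^2\le mr^2/s^2$. So initially $\Psi\le6mr^2/s^2$, and $O(t)$ iterations give (2.7).

*Step 2. A hard instance.* For $m<6$, the lower bound follows from the proof of Theorem 3.2(b) when general convex sets are allowed. To obtain affine subspaces for all $m\ge2$, we treat $m\ge6$ first and return to $m<6$ in Step 4.

Put $k=\lfloor m/6\rfloor$, fix $n\ge2$, and put $\ell=\min\{n,k\}$. Let $(u_j)_{j\ge1}$ be orthonormal and write $x^{(j)}=\langle x,u_j\rangle$. Put
$$\theta_l=\frac\pi4+\frac{l-\ell/2}{n}\quad(0\le l\le\ell),\qquad\alpha=\cos\theta_0,\qquad\beta=\sin\theta_0,\qquad\rho=\cos^\ell\frac1n.$$
Then $(\cos\theta_\ell,\sin\theta_\ell)=(\beta,\alpha)$, and
$$\alpha^2-\beta^2=\sin\frac\ell n\ge\frac{4\ell}{5n},\qquad\frac\ell{4n^2}\le1-\rho\le\frac\ell{2n^2}.\tag{3.9}$$

For $j\ge1$, *link $j$* consists of the $\ell+1$ constraints
$$(x^{(j)},x^{(j+1)})\in\mathbb R(\cos\theta_l,\sin\theta_l),\qquad l=0,\dots,\ell.$$
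They are assigned, in this order, to increasing indices. These indices lie in $\{1,\dots,\lfloor m/2\rfloor\}$ if $j$ is odd, and in the other half if $j$ is even. Link $0$ is the constraint $x^{(1)}=\alpha$, assigned to index $m$. Let $C_i$ be the closed affine subspace defined by the constraints assigned to $i$.

Links of equal parity act on orthogonal coordinates. So, for every such assignment, $T=P_{C_m}\cdots P_{C_1}$ applies all odd links and then all even links, and link $j\ge1$ acts by
$$(x^{(j)},x^{(j+1)})\mapsto\rho\,(\alpha x^{(j)}+\beta x^{(j+1)})\,(\beta,\alpha).\tag{3.10}$$
Thus $T$ is the direct sum of a $\rho$-contraction on $Z=\overline{\operatorname{span}}\{u_j\}$ and the identity on $Z^\perp$.

The function $q\mapsto\rho(\alpha^2+\beta^2q^2)-q$ is negative at $1$. At $1-1/n$ it is at least $(\alpha^2-\beta^2)/n-(1-\rho)$, which is positive by (3.9). Let $q\in(1-1/n,1)$ be a zero. Then (3.10) sends $(\alpha q^{j-1},\beta q^{j+1})$ to $q^j(\beta,\alpha)$. Consequently,
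$$x^*=\alpha u_1+\sum_{j=2,4,\dots}q^j(\beta u_j+\alpha u_{j+1})$$
is a fixed point of $T$. If $x^{(j)}=0$ for all $j>n$, then
$$\|x-Tx\|\ge(1-\rho)\|P_Zx-x^*\|\ge(1-\rho)q^{n+2}\|x^*\|\ge\frac{\ell}{64n^2}\|x^*\|.\tag{3.11}$$
The norm of $x^*$ does not depend on the frame or the assignment. We may therefore rescale link $0$ in advance so that $\|x^*\|=1$.

*Step 3. The adversary.* Let a deterministic algorithm make at most $nk$ calls. Divide them into $n$ rounds of $k$ calls, adding dummy calls if necessary.

Before round $j$, choose $u_j$ orthogonal to all earlier queries and to $u_1,\dots,u_{j-1}$. Answer the calls of round $j$ using only links $0,\dots,j-1$. After the round, assign link $j$ to indices in its half that were not called in this round. At least $2k\ge\ell+1$ such indices exist. After round $n$, choose the remaining $u_j$ orthogonal to all queries and to the output, and assign the remaining links arbitrarily within their halves.

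All answers are correct for the final instance. Indeed, link $j$ is absent from the sets called in round $j$, and every later link acts linearly on coordinates in which the queries of that round vanish. So (3.11) holds for the output. Take
$$n=\Big\lfloor\min\Big\{\frac1{128\varepsilon},\sqrt{\frac k{128\varepsilon}}\Big\}\Big\rfloor\ge2.$$
The residual is then at least $2\varepsilon$, and so $N_{\rm det}>nk$.

*Step 4. The case $2\le m<6$.* We need a bound of order $\varepsilon^{-1/2}$. Use the constraints $x^{(j)}=x^{(j-1)}$ for $1\le j\le n$, where $x^{(0)}=1$. Let $C_1$ and $C_2$ be defined by the odd and the even ones, and let the other sets be $H$. The point $x^*=\sum_{j\le n}u_j$ is fixed.

Choose $u_j$ orthogonal to the first $j$ queries. Then the $j$th answer depends on the frame only through $u_1,\dots,u_j$, so the choice can be made adaptively. After fewer than $n$ calls, we can also arrange that the output has $x^{(n)}=0$.

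Let $e$ be the component of $x-x^*$ in the span of the frame, put $e^{(0)}=0$, and let $\Delta^2=\sum_{j=1}^n(e^{(j)}-e^{(j-1)})^2$. Then $\Delta\ge n^{-1/2}$ and $\|e\|\le n\Delta$. Also $d(x,C_1)^2+d(x,C_2)^2\ge\Delta^2/2$. As in the proof of (3.4), we get $2\|e\|\,\|x-Tx\|\ge\Delta^2/6$. Hence
$$\|x-Tx\|\ge\frac{\Delta}{12n}\ge\frac{\|x^*\|}{12n^2}.$$
Rescale so that $\|x^*\|=1$ and take $n=\lfloor(24\varepsilon)^{-1/2}\rfloor$. □

For Question 3, let $\Phi:H\to H$ be a contraction with constant $\rho<1$, and let $x^*\in F(T)$ be the solution of
$$\langle\Phi x^*-x^*,z-x^*\rangle\le0,\quad\forall z\in F(T).\tag{3.12}$$
Under the hypotheses of [1], with $B_3$ defined on $H$, the mapping $\Phi=I-\mu B_3+\gamma f$ is a contraction. It gives the selection rule studied there.

Put $\vartheta=(1-\rho)/4$ and $\sigma_j=16^{-j}$, and fix $j_0$ with $12\cdot16^{-j_0}\le\vartheta$. Start from any $x_1\in H$. Given $x_j$, put $M_j=I-T+\sigma_j(I-\Phi x_j)$. Compute $\mathsf R_{j+j_0}(M_j,x_j)$ with the procedure of Theorem 3.1, repeating the computation until the result $x_{j+1}$ satisfies
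$$\|M_jx_{j+1}\|\le\vartheta\sigma_j\|x_{j+1}-x_j\|.\tag{3.13}$$
This is a relative error test in the manner of Rockafellar [28].

**Theorem 3.4** *Let $T$ be a network (1.5) with $F(T)\neq\emptyset$. Almost surely, $\{x_j\}$ is well defined and converges strongly to $x^*$, and $\|x_j-Tx_j\|=O(16^{-j})$ with a nonrandom constant. The expected number of evaluations of each constituent of type (G) or (R) needed to produce $x_1,\dots,x_j$ is at most $K4^j$, where $K$ depends only on $L$ and $\rho$.*

*Proof* Let $J_j$ be the resolvent of $(I-T)/\sigma_j$. Then $p_j=J_j\Phi x_j$ is the zero of $M_j$. By Lemma 2.5 and Markov's inequality, each attempt gives, with probability at least $3/4$, a point $x$ with
$$\|M_jx\|\le\tfrac12\vartheta\sigma_j\|x_j-p_j\|.$$
Such a point has $\|x-p_j\|\le\frac12\|x_j-p_j\|$, hence $\|x-x_j\|\ge\frac12\|x_j-p_j\|$, and so it passes (3.13). The expected number of attempts is at most $4/3$. Summing their costs over the stages gives the bound $K4^j$.

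Put $e_j=\|x_j-x^*\|$. By (3.13), $\|x_{j+1}-p_j\|\le\vartheta(e_j+e_{j+1})$. Since $J_j$ is nonexpansive,
$$(1-\vartheta)e_{j+1}\le(\rho+\vartheta)e_j+\|J_j\Phi x^*-x^*\|.$$
The last term is nonrandom. It tends to zero by Lemma 2.2(c), because $x^*=P_{F(T)}\Phi x^*$. As $\rho+\vartheta<1-\vartheta$, the errors $e_j$ are bounded by a nonrandom null sequence. Finally,
$$\|x_{j+1}-Tx_{j+1}\|\le\sigma_j\big(\vartheta\|x_{j+1}-x_j\|+\|x_{j+1}-\Phi x_j\|\big)=O(16^{-j}).\qquad\square$$

The mapping (1.2) gives the first application.

**Corollary 3.1** *Let $B_1,B_2:H\to H$ be gradients of convex functions, with $B_i$ being $\zeta_i$-inverse strongly monotone and $0<\mu_i<2\zeta_i$. Assume that (1.1) has a solution and that $T_r^{\Theta_i}$ can be evaluated for every $r>0$. Then, for $x\in H$ and $0<\varepsilon\le1$, a point with $\|\hat x-G\hat x\|_2\le\varepsilon\,d(x,F(G))$ can be found with $O(\varepsilon^{-1/2})$ expected evaluations of $B_1$, $B_2$ and the resolvents.*

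*Proof* Apply Theorem 3.1(a) with $L=\max\{1,\mu_1/\zeta_1,\mu_2/\zeta_2\}$. □

The weighted bound allows us to pass to infinite families.

**Corollary 3.2** *Let $G$ be as in Corollary 3.1. Let $S_1,S_2,\dots$ be nonexpansive on $H$, let $0<\lambda_k\le\lambda<1$, and let $\beta_1,\dots,\beta_N>0$ have sum one. Assume that $G$, all $S_k$ and all $T_{r_k}^{(F_k,\varphi)}$ have a nonempty common fixed point set $\Omega$, and that the resolvents are available for every parameter. Let $W$ be the pointwise limit of $W_n$, and put*
$$T=WG\sum_{k=1}^N\beta_kT_{r_k}^{(F_k,\varphi)}.$$
*Then, for $x\in H$ and $0<\varepsilon\le1$, a point with $\|\hat x-T\hat x\|_2\le\varepsilon\,d(x,\Omega)$ can be found with $O(\varepsilon^{-1/2})$ expected evaluations of each resolvent and each $B_i$. If the $S_k$ are proximal mappings, the expected total number of evaluations of all mappings is $O(\varepsilon^{-1/2})$, with a constant depending only on $L$, $N$ and $\lambda$.*

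*Proof* Let $p=P_\Omega x$ and $R=\|x-p\|$. For $n'>n$,
$$\|W_{n'}y-W_ny\|\le\lambda^n\|U_{n',n+1}y-y\|\le2\lambda^n\|y-p\|.$$
Take the least $n$ with $12\lambda^n\le\varepsilon$. Apply Theorem 3.1 with accuracy $\varepsilon/2$ to the network with $W_n$ in place of $W$, which also fixes $p$. Since $\|\hat x-p\|_2\le3R$, replacing $W_n$ by $W$ adds at most $\varepsilon R/2$ to the residual. Part (a) of that theorem gives the first assertion. The second follows from part (c), because
$$m=N+4+n=O(\log(2/\varepsilon)),\qquad\sum_i\sqrt{w_i}\le\sqrt N+4+\sum_{k\ge1}\lambda^{k/2}.\qquad\square$$

**Remark 3.1** The bounds concern the residual of $T$ itself, not those of the separate constituents. They count evaluations only, and for type (R) a resolvent with a large parameter counts as one evaluation. The algorithm of Theorem 3.1 stores $O(m)$ vectors, besides its recursion stack, and performs $O(1/\varepsilon)$ sweeps of vector arithmetic. The lower-order term in Theorem 3.1(c) is not claimed to be sharp. Thus Theorem 3.2(a) determines the complexity of a general network only for small $\varepsilon$, whereas Theorems 3.2(b) and 3.3 are uniform in $m$.

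## References

1. Hu, HY, Ceng, LC, Song, YL: General iterative algorithms for mixed equilibrium problems, a general system of generalized equilibria and fixed point problems. J. Inequal. Appl. **2014**, 470 (2014)
2. Ceng, LC, Yao, JC: A relaxed extragradient-like method for a generalized mixed equilibrium problem, a general system of generalized equilibria and a fixed point problem. Nonlinear Anal. **72**, 1922–1937 (2010)
3. Gubin, LG, Polyak, BT, Raik, EV: The method of projections for finding the common point of convex sets. USSR Comput. Math. Math. Phys. **7**(6), 1–24 (1967)
4. Bauschke, HH, Borwein, JM, Lewis, AS: The method of cyclic projections for closed convex sets in Hilbert space. Contemp. Math. **204**, 1–38 (1997)
5. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
6. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
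7. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. Elsevier (2001)
8. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
9. Lieder, F: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
10. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proc. 39th International Conference on Machine Learning (2022)
11. Nesterov, Y: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Sov. Math. Dokl. **27**, 372–376 (1983)
12. Lee, J, Park, C, Ryu, EK: A geometric structure of acceleration and its role in making gradients small fast. Adv. Neural Inf. Process. Syst. **34** (2021)
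13. Lan, G, Zhou, Y: An optimal randomized incremental gradient method. Math. Program. **171**, 167–215 (2018)
14. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. Adv. Neural Inf. Process. Syst. **29** (2016)
15. Mishchenko, K, Malinovsky, G, Stich, S, Richtárik, P: ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! In: Proc. 39th International Conference on Machine Learning (2022)
16. Lee, J, Ryu, EK, Yun, C: Nesterov acceleration with operator decomposition. arXiv:2604.11105 (2026)
17. Zhou, Q: Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038 (2026)
18. Baillon, JB, Combettes, PL, Cominetti, R: There is no variational characterization of the cycles in the method of periodic projections. J. Funct. Anal. **262**, 400–408 (2012)
19. Allen-Zhu, Z, Qu, Z, Richtárik, P, Yuan, Y: Even faster accelerated coordinate descent using non-uniform sampling. In: Proc. 33rd International Conference on Machine Learning (2016)
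20. Allen-Zhu, Z: How to make the gradients small stochastically: even faster convex and nonconvex SGD. Adv. Neural Inf. Process. Syst. **31** (2018)
21. Lan, G, Ouyang, Y, Zhang, Z: Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139 (2023)
22. Lions, PL, Mercier, B: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
23. Alwadani, S, Bauschke, HH, Wang, X: Attouch–Théra duality, generalized cycles, and gap vectors. SIAM J. Optim. **31**, 1926–1946 (2021)
24. Kopecká, E, Paszkiewicz, A: Strange products of projections. Isr. J. Math. **219**, 271–286 (2017)
25. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
26. Moreau, JJ: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. Fr. **93**, 273–299 (1965)
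27. Browder, FE: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82–90 (1967)
28. Rockafellar, RT: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
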